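# A Sharp Memory Threshold for Monte Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A search that remembers the values of similar positions can solve an exponentially large game tree with polynomially many simulations. This paper proves that, in general, more simulations cannot make up for a smaller memory. We construct two-player games with chance that are solved with $K$ bits of memory and $O(K^{5/4})$ simulator calls. In the same games, every algorithm with $K-K^{7/8}$ bits and $2^{K^{1/4}}$ calls is essentially guessing. In a second family, an algorithm below the threshold needs $B^{(1-o(1))H}$ calls, where $B$ is the branching factor and $H$ the depth. This is the cost of searching the whole tree. With fewer calls, search does not even improve on the best offline evaluator of a given size. An exponential bound also holds for one-player games. The results are unconditional and apply to all algorithms, and the games have short descriptions and polynomial-time simulators.

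## 1 Introduction

Monte Carlo Tree Search (MCTS) evaluates a position by simulating its possible futures (Coulom 2006; Kocsis and Szepesvári 2006). When positions share no information, the number of simulations needed can grow exponentially with the depth (Kearns, Mansour, and Ng 2002).

Strong programs therefore generalize. They do so offline, with a trained evaluator (Silver et al. 2016), and online, by reusing what the current search has found. Memory-Augmented MCTS (Xiao, Mei, and Müller 2018) keeps a bounded memory of searched states and estimates a new state from similar ones. Its analysis concerns the accuracy of a single estimate. Its experiments show that the size of the memory matters: the largest memory tested was the best, and the smallest could do harm.

This raises a basic question about online generalization. Suppose that the similarity measure is perfect. How much memory does a search need in order to benefit from it? One might expect a gradual tradeoff, since whatever is forgotten can be simulated again. One might also hope that compression or a good replacement rule would preserve most of the benefit.

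We show that the tradeoff can be all or nothing, for every algorithm.

- **The threshold is sharp.** Removing a vanishing fraction of the memory raises the number of simulator calls from polynomial to exponential (Corollary 1).
- **Below the threshold, memory can be worthless.** The cost then has the same exponent as a search with no table at all (Corollary 2).
- **Search need not improve offline knowledge.** Below the threshold, the least error attainable with a given amount of offline knowledge is asymptotically the error attainable with no search (Theorem 2).
- **An opponent is not needed.** An exponential bound holds for one player, with a constant gap in value (Theorem 4).

To our knowledge, these are the first unconditional exponential tradeoffs between table size and simulations in game search. They are worst-case results for games with chance, and make no claim about a particular game such as Go.

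Section 2 fixes the model. Section 3 shows what a sufficient memory achieves and defines the hard games. Section 4 proves the lower bound, and Section 5 derives its consequences. Sections 6 and 7 discuss earlier work and open questions.

## 2 Preliminaries

### The Setting

A game is played in rounds, each starting from a *position*. A simulator call at a terminal position returns its payoff in $[-1,1]$. A call at any other position $x$ returns a fresh random *deal* $\xi$, like a roll of the dice.

The deal describes the next round in full. A round is a finite game of perfect information whose outcomes are later positions. Let $g_\xi(V)$ be the value of the round when its outcomes are valued by $V$. The map $g_\xi$ is 1-Lipschitz in the maximum norm, and the true values satisfy $V^*(x)=\mathbb E_\xi\, g_\xi(V^*)$. Throughout, $\log$ has base 2.

### Search with Bounded Memory

An *$(a,m,T)$-planner* receives a start position and a read-only string $\alpha$ of $a$ bits. The string models offline knowledge. It may be any function of the game, but it is chosen before the start position.

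The planner has a working state $v\in\{0,1\}^m$, initially zero. At each step $t=1,\dots,T$ it does two things:

1. It calls the simulator at any position it likes, whether or not it has seen that position.
2. It replaces $v$ by a new state, using the position called and the answer.

It then gives an output. All its choices may be randomized, and may depend arbitrarily on $\alpha$, the start position, $t$ and the current state. Computation within a step is free. The model thus covers any selection rule, replacement rule, sketch or online-trained network that fits in $m$ bits. Our lower bounds are averages over games, so they also allow a read-only random tape, which can be fixed to its best value.

### Moments of Random Signs

Let $Z$ be the mean of $K$ independent uniform signs, and let $\rho(t)=\mathbb E|Z|^t$. The function $\rho$ is nonincreasing.

**Lemma 1.** *For $t\ge1$,*
$$\rho(t)\le 2^{1-K}\exp\!\big(Ke^{-2t/K}\big)\qquad\text{and}\qquad \rho(t)\le (t/K)^{t/2}.$$

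*Proof.* We have $|Z|^t\le e^{-t(1-Z)}+e^{-t(1+Z)}$. Each term has mean $2^{-K}(1+e^{-2t/K})^K$, which gives the first bound. The second is Khintchine's inequality, $\|Z\|_t\le\sqrt t\,\|Z\|_2$ (O'Donnell 2014, Chapter 9). □

## 3 Search with Enough Memory

### A Simple Upper Bound

We first record why memory is attractive. The argument combines sparse sampling (Kearns, Mansour, and Ng 2002) with state aggregation, and is included for comparison.

Consider a game whose positions lie in levels $0,\dots,H$. Each round advances one level, and level $H$ is terminal. Suppose a reflexive, symmetric similarity relation is given on each level. Assume that similar positions differ in value by at most $\varepsilon$, and that no level has more than $K$ pairwise dissimilar positions.

Starting with an empty memory, evaluate a position $x$ as follows.

**Query** If the memory holds positions similar to $x$, return any weighted average of their stored values.

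**Add** Otherwise, expand $x$. If it is terminal, read its payoff. If not, draw $n$ deals, evaluate their outcomes recursively, and average the $n$ resulting values of $g_\xi$. Store the result and return it.

**Theorem 1.** *With $n=\lceil 2H^2\Delta^{-2}\ln(2HK/\beta)\rceil$, this search stores at most $(H+1)K$ entries and makes at most $HKn+K$ calls. With probability at least $1-\beta$, its error at the start is at most $H\varepsilon+\Delta$.*

*Proof.* An expansion finishes before another position of its level is visited. The expanded positions of a level are therefore pairwise dissimilar, which gives both counts.

Each expansion uses fresh deals. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ the average of $g_\xi(V^*)$ is within $\Delta/H$ of $V^*(x)$ in every nonterminal expansion. On this event, the largest stored error $e_h$ at level $h$ satisfies $e_H=0$ and $e_h\le e_{h+1}+\varepsilon+\Delta/H$. □

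### Claim Games

Fix integers $K,B\ge2$ and $H\ge1$. The positions are $0,\dots,N-1$, where $N=(H+1)K$. Position $x$ has level $L(x)=\lfloor x/K\rfloor$, and level $H$ is terminal. Every other position has a *window* $W(x)$ of $K$ positions. We use two boards:

- On the *layered board*, $W(x)$ is the whole of level $L(x)+1$.
- On the *sliding board*, $W(x)=\{x+1,\dots,x+K\}$.

A game is specified by a hidden vector $u\in\{\pm1\}^N$. At any time one player is the claimant, and values are taken from that player's side. A terminal position $x$ pays $u(x)$. At a nonterminal $x$, the deal consists of independent uniform $y_1,\dots,y_B\in W(x)$ and the sign
$$c=u(x)\,u(y_1)\cdots u(y_B).\tag{1}$$

The claimant announces signs $z_1,\dots,z_B$ with product $c$. The opponent then challenges one index $j$. Play continues from $y_j$, with the roles exchanged if $z_j=-1$. Thus a round can lead to at most $B$ positions, and
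$$g_\xi(V)=\max_{z_1\cdots z_B=c}\ \min_j\ z_jV(y_j).$$

**Lemma 2.** *On both boards $V^*=u$. The value of a start position in level 0 is found without error by*

1. *a $(0,K,N)$-planner on the sliding board;*
2. *a $(0,2K,N)$-planner on the layered board;*
3. *a $(0,O(HB\log N),2B^H)$-planner on the layered board.*

*Proof.* Suppose $V^*=u$ at all later positions. The minimum above is $1$ if $z_j=u(y_j)$ for all $j$, and $-1$ otherwise. By (1), that announcement is legal exactly when $u(x)=1$. Hence $V^*(x)=u(x)$.

One call at $x$, together with the values in $W(x)$, determines $u(x)$. The first two planners visit $x=N-1,\dots,0$ and keep the latest $K$ or $2K$ values. The third applies (1) recursively and keeps only its stack. □

The first two planners run in polynomial time on an ordinary computer, with $O(B\log N)$ extra bits. Similarity in these games is perfect and visible: the $K^B$ states that can follow a deal at $x$ all have the same value.

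## 4 Search with Too Little Memory

Let $\eta$ be the binary entropy function. For $R\in[0,1]$, define $e^*(R)\in[0,1/2]$ by $\eta(e^*(R))=1-R$. In particular, $e^*(0)=1/2$.

By the rate-distortion theorem (Cover and Thomas 2006), a description of $RK$ bits can reproduce $K$ random signs with error rate $e^*(R)+o(1)$ as $K\to\infty$. An offline evaluator of this size therefore attains that error on level 0 without any search. Our main result says that search does no better.

**Theorem 2.** *On either board, let $u$ be uniform and let the start be uniform in level 0. Consider any $(a,m,T)$-planner, and put $\Lambda=2TN$. Suppose that one of the following holds.*

*(i) $B\le K$ and $a+m\le(1-\delta)K$, where $4/K\le\delta<1$. In this case set*
$$\lambda=\frac{\delta B}{24\ln(6/\delta)\,\log\Lambda}.$$

*(ii) $B\le a+m<K/8$. In this case set*
$$\lambda=\frac{B}{24\log\Lambda}\,\log\frac{K}{8(a+m)}.$$

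*If $T<\lambda^H$, then the planner gives the wrong value for the start with probability at least $e^*(a/K)-1/\Lambda$.*

The proof expands the planner's output according to which answers contribute their signal. If $T<\lambda^H$, then in every relevant term the number of contributing answers fails to grow by a factor $\lambda$ at some level. We show that the randomness of the deals at that level cancels the term, unless the memory has nearly $K$ bits.

### Hiding the First Level

We work in slightly greater generality, which will be needed for one-player games. There are $K$ *sites* at each level $0,\dots,H$, carrying independent uniform signs $u$. A *probe system* is a set of $N\ge(H+1)K$ probes. Each probe $x$ has:

- a level $L(x)$;
- a function $\theta_x(u)\in\{\pm1\}$ that depends only on the signs at level $L(x)$;
- if $L(x)<H$, a window of $K$ sites, each at level $L(x)$ or $L(x)+1$.

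Calling $x$ returns a tuple $y$ of $B$ independent uniform sites from its window, together with the sign $c=\theta_x(u)\chi_y(u)$. Here $\chi_y(u)$ is the product of the signs listed in $y$. At level $H$ the tuple is empty. Both boards are probe systems with $\theta_x(u)=u(x)$.

To *scramble* a probe is to replace $c$ by a fresh uniform sign in every answer. Fix a start and a planner with output $\pm1$, and treat $\alpha$ as a free parameter. Let $F_\alpha(u)$ be the expected output. Let $F^\circ_\alpha(u)$ be the expected output when all probes of level 0 are scrambled.

**Theorem 3.** *Let $\Lambda=2TN$, $\lambda>1$ and $T<\lambda^H$. Suppose that, for some integer $r\ge1$,*
$$2^{a+m}\rho(rB)\le\Lambda^{-12\lambda r}.\tag{2}$$
*Then $\mathbb E_u\max_\alpha|F_\alpha(u)-F_\alpha^\circ(u)|\le1/\Lambda$.*

The next three subsections prove this theorem. We suppress $\alpha$ when it is fixed.

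### Expanding the Computation

Let $M_{t,x,y,c}(v,v')$ be the probability of calling $x$ from state $v$ at step $t$, multiplied by the probability of then moving to $v'$ on the answer $(y,c)$. Write
$$M_{t,x,y,c}=M^+_{t,x,y}+c\,M^-_{t,x,y}.$$
Then $|M^-_{t,x,y}|\le M^+_{t,x,y}$ entrywise, and the row sums of $M^+_{t,x,y}$ are at most 1.

Given $u$, the transition matrix of step $t$ is $P_t+\sum_xD_{t,x}$, where
$$P_t=\sum_x\mathbb E_yM^+_{t,x,y},\qquad D_{t,x}=\theta_x(u)\,\mathbb E_y\big[\chi_y(u)M^-_{t,x,y}\big].$$
Scrambling $x$ deletes the term $D_{t,x}$.

A *pattern* $\pi$ on an interval $I$ of steps assigns a probe $\pi(t)$ to some of the steps $t\in I$, called *active*. Let $|\pi|$ be the number of active steps. Let $n_h(\pi)$ be the number whose probe has level at most $h$. For every $I$,
$$\sum_{\pi\text{ on }I}\Lambda^{-|\pi|}\le(1+N/\Lambda)^T<2.\tag{3}$$

Multiplying out the $T$ transition matrices writes $F$ as a sum over patterns on $\{1,\dots,T\}$. The terms with $n_0=0$ sum to $F^\circ$. Every other pattern has $n_0\ge1$ and $n_H\le T<\lambda^H$. It therefore has a least $h\in\{0,\dots,H-1\}$ with $n_{h+1}<\lambda n_h$, which we call its *type*.

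Whether a pattern has type $h$ depends only on its probes of level at most $h+1$. So, among patterns of type $h$, we can sum freely over all assignments of deeper probes. This replaces $P_t$ by
$$Q_t=P_t+\sum_{x:\,L(x)>h+1}D_{t,x}.$$
The matrix $Q_t$ is the transition matrix when all levels up to $h+1$ are scrambled. It is stochastic, and it depends only on signs at levels beyond $h+1$.

Call a pattern *$h$-shallow* if all its probes have level at most $h+1$. For such a pattern on $I$, let $A_\pi$ be the ordered product over $t\in I$ of $D_{t,\pi(t)}$ at active steps and $Q_t$ at the others.

When $I=\{1,\dots,T\}$, put $f_\pi=(A_\pi\varphi)(0)$, where $\varphi(v)\in[-1,1]$ is the expected output in the final state $v$. Let $\Pi_h$ be the set of $h$-shallow patterns of type $h$. We have shown that
$$F-F^\circ=\sum_{h=0}^{H-1}\sum_{\pi\in\Pi_h}f_\pi,\tag{4}$$
and that every $\pi\in\Pi_h$ satisfies
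$$n_h(\pi)\ge1,\qquad|\pi|<\lambda\,n_h(\pi).\tag{5}$$

### The Effect of One Pattern

Fix $h$ and all signs at levels beyond $h+1$. Write $\mathbb E'$ for the expectation over the remaining signs, which we call *free*. The matrices $Q_t$ are now fixed. Let $\mu_t$ be the law of the state after $t$ steps of the chain they define.

For $I=\{s+1,\dots,t\}$, put $Q_I=Q_{s+1}\cdots Q_t$. For every step $i$ and every probe $x$ of level at most $h+1$,
$$\mathbb E_y|M^-_{i,x,y}|\le\mathbb E_yM^+_{i,x,y}\le Q_i\tag{6}$$
entrywise. Hence $|A_\pi|\le Q_I$ for every $h$-shallow $\pi$ on $I$.

Since $\mu_sQ_I=\mu_t$, the matrix $A_\pi$ defines an operator from $L^2(\mu_t)$ to $L^2(\mu_s)$. Denote its norm by $\|A_\pi\|$. Jensen's inequality and the Cauchy–Schwarz inequality give, respectively,
$$\|A_\pi\|\le1,\qquad\|A_\pi\|^2\le\sum_{v,v'}\frac{\mu_s(v)A_\pi(v,v')^2}{\mu_t(v')},\tag{7}$$
where the sum is over the supports of $\mu_s$ and $\mu_t$.

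**Lemma 3.** *Let $\pi$ be an $h$-shallow pattern on $I$, with $n=n_h(\pi)\ge1$. Then*
$$\mathbb E'\|A_\pi\|^2\le2^m\rho(nB).$$
*If $I=\{1,\dots,T\}$, then also $\mathbb E'f_\pi^{2j}\le\rho(jnB)$ for every integer $j\ge1$.*

*Proof.* Let $\mathbf y$ consist of one independent tuple for each active step, drawn as in a call to that step's probe. Let $\sigma(\mathbf y)$ be the set of free sites that occur in $\mathbf y$ an odd number of times. For any set $\sigma$ of free sites, orthogonality of characters gives
$$\Pr[\sigma(\mathbf y)=\sigma]=\mathbb E'\big[\chi_\sigma(u)\,\mathbb E_{\mathbf y}\chi_{\sigma(\mathbf y)}(u)\big].$$

The inner expectation factors over the active steps. A probe of level at most $h$ has a window of $K$ free sites. Its factor is $Z_i^B$, where $Z_i$ is the mean of the signs in that window. All other factors have absolute value at most 1. Each $Z_i$ is distributed as $Z$, so Hölder's inequality gives
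$$\Pr[\sigma(\mathbf y)=\sigma]\le\mathbb E'\prod_{i=1}^n|Z_i|^B\le\rho(nB).$$

Now let $\omega(\mathbf y)\in[-1,1]$ be any function that does not depend on the free signs. The fixed signs in $\chi_{\mathbf y}$ can be absorbed into $\omega$. Parseval's identity then gives
$$\begin{aligned}\mathbb E'\big(\mathbb E_{\mathbf y}[\omega(\mathbf y)\chi_{\mathbf y}(u)]\big)^2&\le\sum_\sigma\big(\mathbb E_{\mathbf y}[\,|\omega(\mathbf y)|\,\mathbf 1\{\sigma(\mathbf y)=\sigma\}]\big)^2\\&\le\rho(nB)\,\mathbb E_{\mathbf y}|\omega(\mathbf y)|.\end{aligned}\tag{8}$$

Take $\omega(\mathbf y)$ to be the $(v,v')$ entry of the product defining $A_\pi$, with each $D_{t,x}$ replaced by the corresponding $M^-_{t,x,y}$. Then $|\omega|\le1$. By (6) and the independence of the tuples, $\mathbb E_{\mathbf y}|\omega|\le Q_I(v,v')$.

The entry $A_\pi(v,v')$ equals $\mathbb E_{\mathbf y}[\omega\chi_{\mathbf y}]$ times a product of factors $\theta_x(u)$, and that product disappears on squaring. Thus $\mathbb E'A_\pi(v,v')^2\le\rho(nB)Q_I(v,v')$. Substituting in (7),
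$$\mathbb E'\|A_\pi\|^2\le\rho(nB)\sum_{v'}\frac{(\mu_sQ_I)(v')}{\mu_t(v')}\le2^m\rho(nB).$$

In the same way, $|f_\pi|=|\mathbb E_{\mathbf y}[\omega\chi_{\mathbf y}]|$ for some $\omega$ with $|\omega|\le1$. Its $j$th power has the same form, with $j$ independent copies of $\mathbf y$. These contain $jn$ tuples from probes of level at most $h$. Applying (8) to them proves the second claim. □

### Summing over Patterns

*Proof of Theorem 3.* Keep $h$ and the deeper signs fixed. The set $\Pi_h$ does not depend on $\alpha$. We split it according to $n=n_h(\pi)$.

**Patterns with $n<r$.** Take $j=\lceil r/n\rceil\le2r/n$. By Lemma 3 and (2),
$$\mathbb E'\max_\alpha|f_\pi|\le\Big(\sum_\alpha\mathbb E'f_\pi^{2j}\Big)^{1/(2j)}\le\big(2^a\rho(rB)\big)^{1/(2j)}\le\Lambda^{-3\lambda n}.$$
By (3) and (5), at most $2\Lambda^{\lambda n}$ patterns in $\Pi_h$ have this value of $n$. Let $X_h$ be the sum of $\max_\alpha|f_\pi|$ over the patterns in $\Pi_h$ with $n<r$. Then
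$$\mathbb E'X_h\le\sum_{n\ge1}2\Lambda^{-2\lambda n}\le3\Lambda^{-2}.\tag{9}$$

**Patterns with $n\ge r$.** Define
$$Y_h=\Lambda^{2\lambda r}\sum_I\ \sum_\pi\Lambda^{-|\pi|}\max_\alpha\|A_\pi\|.$$
Here $I$ ranges over all nonempty intervals of steps, and $\pi$ ranges over the $h$-shallow patterns on $I$ with $n_h(\pi)=r$. For each such $\pi$, Lemma 3 and (2) give
$$\mathbb E'\max_\alpha\|A_\pi\|\le\big(2^{a+m}\rho(rB)\big)^{1/2}\le\Lambda^{-6\lambda r}.$$
There are at most $T^2$ intervals, so by (3),
$$\mathbb E'Y_h\le2T^2\Lambda^{-4\lambda r}\le\Lambda^{-2}/8.\tag{10}$$

Suppose that $\pi\in\Pi_h$ has $jr\le n<(j+1)r$, where $j\ge1$. Cut it just after its $r$th, $2r$th, ..., $jr$th active step of level at most $h$. This gives pieces $\pi_1,\dots,\pi_j$ of the kind counted in $Y_h$, and a last piece that may be empty.

The matrix $A_\pi$ is the product of the matrices of these pieces, and $\mu_0$ is a point mass. By (7), $|f_\pi|\le\prod_{i\le j}\|A_{\pi_i}\|$. By (5), $|\pi|\le2\lambda jr$. Therefore
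$$|f_\pi|\le\Lambda^{2\lambda jr}\,\Lambda^{-|\pi|}\prod_{i\le j}\|A_{\pi_i}\|.$$
The weight $\Lambda^{-|\pi|}$ factors over the pieces. Sum first over the last piece, whose interval is determined by the others, using (3). Then sum over $\pi_1,\dots,\pi_j$. The total of $|f_\pi|$ for this value of $j$ is at most $2Y_h^j$, for every $\alpha$.

**Combining the cases.** If $Y_h\le1/2$ for every $h$, then $\sum_{j\ge1}2Y_h^j\le4Y_h$, and (4) gives
$$\max_\alpha|F_\alpha-F^\circ_\alpha|\le\sum_{h=0}^{H-1}(X_h+4Y_h).$$
The same inequality holds if some $Y_h>1/2$, since its left side is at most 2. By (9) and (10), the expectation of the right side is at most $4H\Lambda^{-2}$. Finally, $\Lambda\ge2N>4H$. □

### The Error Bound

*Proof of Theorem 2.* The hypothesis $1\le T<\lambda^H$ implies $\lambda>1$. We first verify (2).

In case (i), take $r=\lceil K\ln(6/\delta)/(2B)\rceil$. Since $B\le K$, we have $r\le K\ln(6/\delta)/B$. Also $e^{-2rB/K}\le\delta/6$. Lemma 1 and $\delta K\ge4$ give
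$$2^{a+m}\rho(rB)\le2^{1-\delta K}e^{\delta K/6}\le2^{-\delta K/2}\le\Lambda^{-12\lambda r}.$$

In case (ii), put $s=a+m$ and $r=\lceil s/B\rceil$, so that $s\le rB\le2s$. Lemma 1 gives
$$2^s\rho(rB)\le(8s/K)^{rB/2}=\Lambda^{-12\lambda r}.$$

Apply Theorem 3 to each start. Because it bounds the maximum over $\alpha$, it covers any choice $\alpha=\alpha(u)$. Scrambling level 0 therefore changes the error probability by at most $1/\Lambda$.

Let $U$ be the signs at level 0 and $U'$ the others. After scrambling, the output for each start is conditionally independent of $U$ given $(\alpha,U')$. Let $e_x$ be the error probability for start $x$, and let $e$ be the average of the $e_x$. Write $\mathrm{Ent}$ for Shannon entropy. Subadditivity, Fano's inequality and concavity give
$$K-a\le\mathrm{Ent}(U\mid\alpha,U')\le\sum_x\mathrm{Ent}(u(x)\mid\alpha,U')\le\sum_x\eta(e_x)\le K\eta(e).$$
Hence $e\ge e^*(a/K)$. □

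This proof uses only the definition of a probe system. Theorem 2 therefore holds in any such system, for the task of finding the sign of a uniformly random site of level 0.

## 5 How Much Memory Search Needs

### A Sharp Threshold

**Corollary 1.** *Take the sliding board with $B=H^2$ and $K=H^4$, and let $H\to\infty$. A planner with $K$ bits finds the value without error in $O(K^{5/4})$ calls. Every planner with no offline knowledge, at most $K-K^{7/8}$ bits and at most $2^{K^{1/4}}$ calls errs with probability at least $1/2-o(1)$.*

*Proof.* The first claim is Lemma 2. For the second, use Theorem 2(i) with $\delta=H^{-1/2}$ and $T=2^H$. Then $\log\Lambda=O(H)$, so $\lambda=\Omega(\sqrt H/\log H)$, which eventually exceeds 2. □

The same bound applies to move selection. Let the game open with a choice of which player is the claimant. The winning choice is determined by the value of the start, and the other choice loses.

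### Searching the Whole Tree

**Corollary 2.** *Take the layered board with $B\le K\le B^H$. Let $4/K\le\delta<1$ and $c_\delta=\delta/(96\ln(6/\delta))$. Every $(a,m,T)$-planner with $a+m\le(1-\delta)K$ and*
$$T<\left(\frac{c_\delta B}{H\log B}\right)^H$$
*errs with probability at least $e^*(a/K)-1/(2N)$.*

*Proof.* Here $T\le B^H$, so $\log\Lambda\le4H\log B$. Thus $\lambda\ge c_\delta B/(H\log B)$ in Theorem 2(i). □

Fix $\delta$ and an integer $j\ge2$, and take $K=B^j$ and $B=H^{\omega(1)}$. The lower bound is then $B^{(1-o(1))H}$. By Lemma 2, plain recursion uses $2B^H$ calls and only $K^{1/j+o(1)}$ bits. Increasing the memory from that size to $(1-\delta)K$ does not change the exponent. At $2K$ bits, the cost falls to at most $(H+1)K$.

Even a constant branching factor allows arbitrarily large polynomial costs. Fix $\gamma\in(0,1)$ and $B>100/\gamma$. Take $H=B\lceil\log K\rceil$, $a=0$, $m=\lfloor K^{1-\gamma}\rfloor$ and $T\le K^{\gamma B/50-2}$. For large $K$ we have $\Lambda\le K^{\gamma B/50}$, so $\lambda\ge2$ in Theorem 2(ii). Since $T<2^H$, the error is at least $1/2-o(1)$.

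### One-Player Games

In a claim game, the opponent exposes a false announcement. Chance can do this job if announcements are encoded by polynomials. The device comes from probabilistic and interactive proofs (Arora et al. 1998; Goldwasser, Kalai, and Rothblum 2008). The result is a Markov decision process with exponentially many actions, each of which has a short description.

**Theorem 4.** *Fix $\gamma\in(0,1)$ and let $H\to\infty$. There is a distribution over one-player games and start positions with $H$ rounds, $S=\mathrm{poly}(H)$ positions per level and payoffs in $\{0,1\}$, such that the start has value either $1$ or $o(1)$. A $(0,S,(H+1)S)$-planner decides which without error. Every $(a,m,2^H)$-planner with $a+m\le S^{1-\gamma}$ errs with probability at least $1/2-o(1)$.*

*Proof.* Fix an integer $k\ge2$ with $k^2>(1-\gamma)(k+1)(k+4)$. Let $\mathbb F$ be the field whose size $q=2^b$ is the least power of two that is at least $H^{k+4}$. Choose a basis $\beta_1,\dots,\beta_b$ of $\mathbb F$ over $\mathbb F_2$, and a set $J\subset\mathbb F$ of size $H^k$. Put
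$$K=|J|^k=H^{k^2},\qquad B=H^2,\qquad d=k|J|bB.$$
Fix distinct elements $t_{ij}\in\mathbb F$ for $i\le b$ and $j\le B$.

**The game.** Identify the sites of each level with $J^k$, and give them uniform signs. Let $\Phi_h:\mathbb F^k\to\mathbb F$ be the polynomial with individual degrees below $|J|$ that equals 0 at the positive sites of level $h$ and 1 at the negative ones.

A position $(h,z,w)$, with $z\in\mathbb F^k$ and $w\in\mathbb F$, is the claim that $\Phi_h(z)=w$. Thus $S=q^{k+1}$, and our choice of $k$ gives $S^{1-\gamma}=o(K)$. At level $H$, a true claim pays 1 and a false claim pays 0.

At a level $h<H$, the deal consists of independent uniform points $y_{ij}\in J^k$ and
$$c=\Phi_h(z)+\sum_i\beta_i\sum_j\Phi_{h+1}(y_{ij}).\tag{11}$$
Let $C:\mathbb F\to\mathbb F^k$ be the curve of degree below $bB$ with $C(t_{ij})=y_{ij}$. The player chooses a univariate polynomial $p$ of degree at most $d$ such that
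$$w+\sum_i\beta_i\sum_jp(t_{ij})=c.$$
Such a polynomial exists by interpolation. Chance draws a uniform $t\in\mathbb F$, and the next position is $(h+1,C(t),p(t))$. The start is $(0,z,0)$ for a uniform $z\in J^k$.

**Its values.** The polynomial $\Phi_{h+1}\circ C$ has degree at most $d$. It is a legal choice exactly when the current claim is true, and it always leads to a true claim. So true claims have value 1.

From a false claim, every legal $p$ agrees with $\Phi_{h+1}\circ C$ at no more than $d$ points. The next claim is then true with probability at most $d/q$. So false claims have value at most $Hd/q\le kb/H=o(1)$. Deciding the value of the start is therefore the same as finding the sign of site $z$.

**Upper bound.** Given the signs at level $h+1$, one call at $(h,z,0)$ determines the sign of a site $z\in J^k$, by (11). At level $H$ the payoff determines it. A backward sweep uses $2K\le S$ bits and $(H+1)K$ calls.

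**Lower bound.** Introduce a probe $(h,z,i)$ for every $h$, $z\in\mathbb F^k$ and $i\le b$. Its function $\theta$ is the $i$th binary coordinate of $\Phi_h(z)$, written as a sign. For $h<H$, its window is level $h+1$. This is a probe system with $N=\mathrm{poly}(H)$.

The $b$ binary coordinates of (11) are exactly the answers of $b$ independent probe calls. A terminal payoff can likewise be computed from $b$ probe calls. A planner for the game thus gives a planner for the probe system with $O(b2^H)$ steps. It needs $O(H^2\log^2H)=o(K)$ extra bits to hold the position and the answers.

Apply Theorem 2(i) with $\delta=1/2$. We have $\log\Lambda=O(H)$, so $\lambda=\Omega(H)$, and the number of steps is below $\lambda^H$. Since $a/K\to0$, the error is at least $1/2-o(1)$. □

## 6 Related Work

Sharing information between states during search has been studied through transposition tables (Childs, Brodeur, and Kocsis 2008), state abstraction (Hostetler, Fern, and Dietterich 2014; Abel, Hershkowitz, and Littman 2016) and the memory of Xiao, Mei, and Müller (2018). These works design sharing schemes and assess their accuracy or strength. Exponential lower bounds for planning with features (Du et al. 2020; Weisz, Amortila, and Szepesvári 2021) come from a lack of information, and hold with unlimited memory. In our games, $N$ calls contain all the information there is.

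Pebble games give strong tradeoffs for algorithms that only store and recompute whole values (Lengauer and Tarjan 1982). General algorithms can use much less space than pebbling suggests (Cook and Mertz 2024; Williams 2025). Pebbling bounds do extend to general algorithms when long labels are computed by a random oracle (Dwork, Naor, and Wee 2005; Dziembowski, Kazana, and Wichs 2011; Boneh, Corrigan-Gibbs, and Schechter 2016). Those arguments need unguessable labels and an exponentially large random table. Here a value is one bit, and the entire game is described by $N$ bits.

The closest lower bounds concern learning from a stream of parity equations (Raz 2016), including sparse ones (Garg, Raz, and Tal 2018; Garg, Kothari, and Raz 2020). We take the use of fresh sparse parities from this work. There, the secret cannot be queried, and $B$ bit queries would be enough to check an equation. A planner can compute any of our hidden bits whenever it wants. Our task is to show that the cost of doing so multiplies across levels. Tradeoffs that grow exponentially with the number of nested levels are known for convex feasibility (Blanchard 2024; Yu and Blanchard 2026), by geometric arguments about separation oracles.

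Cutting a Fourier expansion where it reaches a given degree is a technique from pseudorandomness for branching programs (Reingold, Steinke, and Vadhan 2013; Forbes and Kelley 2018). Our proof adds the classification of terms by the first level at which growth fails. This lets all deeper levels be summed back into a Markov chain, whose state distributions supply the norm in (7). Games of claims and challenges go back to alternation (Chandra, Kozen, and Stockmeyer 1981).

## 7 Conclusion and Future Work

Even with a perfect similarity measure, the benefit of online generalization can depend on storing almost every value that is currently in use. Just below that size, no algorithm avoids an exponential number of simulations, and a shorter search adds essentially nothing to the best offline evaluator.

Our proof needs fresh chance events, and there is a barrier to removing them. If each position of a claim game had one fixed deal, its value would be computed by a polynomial-size circuit that the planner could reread at will. If $\mathsf P=\mathsf L$, logarithmic memory and polynomially many calls would then suffice. Proving Corollary 1 for such games would separate these two classes.

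Two questions seem more approachable. We locate the threshold on the sliding board up to a factor $1+o(1)$, but on the layered board we only place it between $(1-o(1))K$ and $2K$. For one-player games we obtain $S^{1-\gamma}$ for every $\gamma>0$, and we do not know whether a constant fraction of $S$ is necessary.
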